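# SINGLE MACHINE SCHEDULING WITH CONTROLLABLE PROCESSING TIMES: A TIGHT LOWER BOUND ON THE SIZE OF THE EFFICIENCY FRONTIER

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A single machine processes $n$ jobs whose processing times can be compressed at a linear cost. Each job also has a continuous, strictly increasing, piecewise linear cost of its completion time, and these functions have $L$ pieces in total. Shakhlevich, Shioura and Strusevich find the trade-off curve between the maximum completion cost and the total compression cost in $O(n^3L)$ time. For all large $n$ and all $L\ge n$, we construct instances in which this curve has $\Omega(n^2L\,\alpha(n))$ break-points, where $\alpha$ is the inverse Ackermann function. A short argument gives a matching upper bound on the number of break-points. In particular, the worst case for the maximum weighted lateness is $\Theta(n^3\alpha(n))$. The main ingredient is a family of segments with a superlinear lower envelope that survives rounding to a lattice with only linearly many points.

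*Keywords:* Single machine scheduling; Controllable processing times; Efficiency frontier; Lower envelope; Inverse Ackermann function

## 1. Introduction

When processing times are controllable, a scheduler can pay to finish jobs earlier. The full answer to such a problem is a curve that gives the least payment for each level of performance. An algorithm that lists this curve needs at least one step per break-point. In this paper we determine the worst-case order of the number of break-points for a classical single machine model.

The model is as follows. Jobs $1,\dots,n$ are available at time zero and are processed one at a time without preemption. The processing time $p_j$ of job $j$ is selected from $[\underline p_j,\overline p_j]$. Each unit of the compression amount $h_j=\overline p_j-p_j$ costs $c_j>0$. Completing job $j$ at time $C_j$ costs $f_j(C_j)$. Throughout, $f_j$ is continuous, strictly increasing and piecewise linear with $m_j$ pieces, and $L=\sum_j m_j$. The two criteria are

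$$F=\max_j f_j(C_j),\qquad K=\sum_j c_jh_j .$$

The problem is denoted by $1|p_j=\overline p_j-h_j|(F,K)$. Its *efficiency frontier* is the set of Pareto optimal pairs $(F,K)$, which is a piecewise linear curve. If every $f_j$ is linear, then $L=n$ and $F$ is the maximum weighted lateness.

Van Wassenhove and Baker [11] study totally ordered cost functions. For general piecewise linear functions and $\underline p_j=0$, Hoogeveen and Woeginger [3] compute the frontier in $O(n^4L^2)$ time. Shakhlevich, Shioura and Strusevich [7] allow arbitrary lower bounds and obtain $O(n^3L)$ time. They divide the range of $F$ into $O(nL)$ stripes and show by submodular optimization that each stripe has $O(n^2)$ break-points. Their approach was later applied to parallel machines [9]; see also the survey [10]. We know of no published nontrivial lower bound on the size of the frontier in the model of [7].

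To state our result, let $A_1(x)=2x$, and let $A_{j+1}(x)$ be the result of applying $A_j$ to the number 1 a total of $x$ times. The inverse Ackermann function is $\alpha(n)=\min\{j: A_j(j)\ge n\}$.

**Theorem 1** *Let $n$ be sufficiently large and let $1\le\kappa\le n\le L$. Consider the instances with at most $n$ jobs, at most $\kappa$ distinct values $c_j$, and continuous strictly increasing cost functions with at most $L$ linear pieces in total. The largest number of break-points of their efficiency frontiers is*

$$\Theta(\kappa\, nL\,\alpha(n)),$$

*with absolute implied constants. The lower bound is attained with rational data, $\underline p_j=0$ and $m_j\le L/n$ for all $j$.*

Thus the worst case is $\Theta(n^2L\alpha(n))$ for arbitrary compression costs and $\Theta(nL\alpha(n))$ for equal ones. The running time $O(n^3L)$ of [7] can be improved by a factor of at most $O(n/\alpha(n))$, and no algorithm lists the frontier in $O(n^2L)$ time.

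The upper bound is a routine combination of a formula from [7] with the theorem of Hart and Sharir [2] that the envelope of $n$ segments has $O(n\alpha(n))$ pieces. Our contribution is the lower bound.

Wiernik and Sharir [12] show that the bound of [2] is attained by segments, and Shor simplifies their construction; see [4, Chapter 7] and [8]. Such segments can sometimes be written directly into a parametric problem, as Buklei [1] does for matchings. Here that approach would spend a piece of a cost function on each segment. We need $O(n)$ *linear* functions to generate $\Omega(n^2)$ segments. We achieve this by letting two trains of deadlines pass a set of almost stationary ones. The segments generated in this way are not arbitrary: their slopes and endpoints are tied to a lattice with $O(n)$ points. We therefore need a superlinear envelope that can be rounded to so coarse a lattice.

Our construction keeps the central step of Shor's: parallel rays from one configuration are made to cross, and are then passed to the previous level of the induction. What we add is a substitution scheme that keeps the segments spread evenly along the axis, with a density independent of the level. Its slopes follow a random walk, somewhat as in the laminates of convex integration [5].

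Section 2 expresses the frontier through maximum tardiness and proves the upper bound. Section 3 constructs the segments. Section 4 rounds them and converts them into a scheduling instance. Section 5 concludes, and an estimate of growth rates is given in the Appendix.

## 2. Efficiency Frontier: Reduction to Maximum Tardiness

Extend the first and last pieces of each $f_j$ to the whole line, and put $d_j(y)=f_j^{-1}(y)$. A schedule has $F\le y$ exactly when every job $j$ meets the deadline $d_j(y)$. Call $y$ *feasible* if such a schedule exists, and let $K(y)$ be the least compression cost of one.

Increasing $y$ increases every deadline strictly, so $K$ decreases strictly while it is positive. Hence the frontier is the graph of $K$ from the least feasible value to the first zero of $K$.

For processing times $p$ and due dates $d$, define the *lateness* of job $j$ as $\sum_{l:\,d_l\le d_j}p_l-d_j$. The maximum tardiness $T(p,d)$ is the maximum of zero and these $n$ numbers. Writing $p(X)=\sum_{j\in X}p_j$, we have

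$$T(p,d)=\max\Big\{0,\ \max_{X\ne\varnothing}\big(p(X)-\max_{j\in X}d_j\big)\Big\},$$

so $T$ is continuous.

**Lemma 1 (cf. [7])** *Number the jobs so that $c_1\ge\dots\ge c_n$, and put $c_{n+1}=0$. Let $p^{(i)}$ agree with $\overline p$ on jobs $1,\dots,i$ and with $\underline p$ on the others. For every feasible $y$,*

$$K(y)=\sum_{i=1}^n (c_i-c_{i+1})\,T\big(p^{(i)},d(y)\big).\tag{1}$$

**Proof.** Let $X_i=\{1,\dots,i\}$. Let $Y_j$ consist of the first $j$ jobs in deadline order, and let $d_{(j)}$ be the $j$-th smallest deadline, with $d_{(0)}=0$. By Theorems 2 and 3 of [7], some optimal vector $p$ satisfies, for all $i$,

$$p(X_i)=\min_{0\le j\le n}\big\{d_{(j)}+\overline p(X_i\setminus Y_j)-\underline p(Y_j\setminus X_i)\big\}.$$

Therefore $h(X_i)=\max_{0\le j\le n}\{p^{(i)}(Y_j)-d_{(j)}\}=T(p^{(i)},d(y))$. Summation by parts gives (1). □

**Lemma 2** *Under the assumptions of Theorem 1, the frontier has $O(\kappa nL\alpha(n))$ break-points.*

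**Proof.** At most $\kappa$ coefficients in (1) are nonzero, so it suffices to consider $T(p,d(y))$ for one fixed $p$.

The truth value of $d_l(y)\le d_j(y)$ changes $O(m_l+m_j)$ times. Apart from finitely many points, the graph of the lateness of job $j$ therefore consists of $O(L+nm_j)$ segments. All jobs together give $O(nL)$ segments.

Cut the range of $y$ into $O(L)$ open intervals, each containing at most $n$ segment endpoints. Each interval meets $O(n)$ segments. By [2], the upper envelope of these segments and the zero function has $O(n\alpha(n))$ pieces. Since $T$ is continuous, the omitted points add nothing. □

## 3. Lower Envelopes: Construction by Substitution

This section is purely geometric. A *segment* is a linear function restricted to a closed interval. We build segments each of which is the lowest one at $k$ places. Each segment also has a tolerance $\tau$: it stays lowest at those places if its slope is raised by $\tau$ and its right end is cut back by $1/\tau$. The product of the two allowances is 1, which is what the rounding in Section 4 requires.

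### 3.1. Patterns and Layouts

Let $Q\ge 8$ be an integer and put $\delta=1/(4Q)$.

A *$Q$-pattern* is a possibly empty set $\mathcal P$ of linear functions $\lambda$ with coefficients in $Q^{-1}\mathbb Z$, with distinct slopes less than 1, and with $\lambda(0)<0<\lambda(1)$. The member of slope $j/Q$, if there is one, is denoted by $\lambda_j$.

A *cell* is an interval $[t,t+1]$ with $t$ an integer. A *ground* of integer length $N$ and slope $s$ is a continuous function $g$ on $[0,N]$ that has slope 0 or 1 on each cell and satisfies

$$g(0)=0,\qquad g(N)=sN,\qquad g(x)\le sx .$$

The line $sx$ is its *chord*. A cell is *flat* or *steep* according as the slope is 0 or 1, so exactly $(1-s)N$ cells are flat.

A *request* is a pair $(t,\lambda)$, where $[t,t+1]$ is flat and $\lambda\in\mathcal P$. The *line* of this request is $g(t)+\lambda(x-t)$.

**Definition 1** *A $k$-layout for $\mathcal P$ consists of a ground $g$ and a set of segments, each serving a different request. A segment $e$ serving $(t,\lambda)$ has a tolerance $\tau\in(0,\delta]$ and $k$ abscissae called marks, subject to the following conditions.*

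- **(L1)** *The domain of $e$ is $[t,b]$, where $b\le N-1$ is an integer and $b-1/\tau\ge t+1$. On $[t,t+1]$, the segment differs from the line of its request by at most $\delta$. On $[t+1,b]$, we have $e\ge g$.*
- **(L2)** *The marks lie in $(t+1,\,b-1/\tau]$ and in $k$ different cells. Each mark $x$ satisfies $0<\lceil x\rceil-x<\delta$.*
- **(L3)** *At each mark $x$, the value $e^+(x)=e(x)+\tau(x-t)$ is strictly less than $sx$, than $g(\lceil x\rceil)$, and than the value of every other segment defined at $x$.*

**Theorem 2** *For all $k\ge0$ and $Q\ge8$ there is a multiple $N=N_k(Q)\le A_{2k+4}(Q)$ of $Q$ with the following property. Let $\mathcal P$ be a $Q$-pattern, and let $s\in Q^{-1}\mathbb Z\cap(0,1)$ be at least every slope in $\mathcal P$. Then $\mathcal P$ has a $k$-layout of length $N$ and slope $s$ with at most $\delta|\mathcal P|N$ unserved requests.*

The proof is by induction on $k$ and takes the rest of this section.

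For $k=0$, let $N=16Q^2$ and put all flat cells before all steep ones. Leave the requests of the last $4Q=\delta N$ flat cells unserved. Serve every other request $(t,\lambda)$ by its own line restricted to $[t,t+1+4Q]$, with $\tau=\delta$. Condition (L1) holds, and the other two conditions are vacuous.

From now on $k\ge1$, and the theorem is assumed for $k-1$ and all values of $Q$.

### 3.2. One Round of Substitution

Put $q=4Q^3$. For $0\le i\le Q$, a *block of type $i$* is a $k$-layout of slope $i/Q$ in which every unserved request is labelled *open* or *lost*. In a block of length $M$, an open request $(t,\lambda_j)$ must have $j>i$ and

$$g(t)+\lambda_j(x-t)-\frac{x-t}{qQ}\ \ge\ g(x)+\delta\qquad\text{for all }x\in[t+1,M].\tag{2}$$

In words, its line clears the rest of the ground even after being tilted down to the slope $(j-1/q)/Q$.

Three simple kinds of block exist for every length divisible by $Q$:

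- The block of type 0 has only flat cells, and all its requests are open. Inequality (2) holds because $\lambda_j(1)\ge1/Q$ and the tilted slope is positive.
- The block of type $Q$ has only steep cells and no requests.
- The *bare* block of type $i$ has its flat cells first, and all its requests are lost.

Suppose that $B_0,\dots,B_Q$ are blocks of types $0,\dots,Q$, with a common length $M$ divisible by $q$. Define

$$\eta=\frac1{16qQM},\qquad Q'=\frac{((q^2M)!)^2}{\eta},\qquad \delta'=\frac1{4Q'},\qquad M'=N_{k-1}(Q').\tag{3}$$

For $0<i<Q$ we build a block $B_i^*$ of type $i$ and length $qMM'$. We use the affine map

$$\Phi(\xi,\zeta)=\Big(qM\xi,\ \frac{qM}{Q}\big((i-1/q)\,\xi+\zeta\big)\Big).$$

It preserves vertical order and takes slope $\mu$ to slope $(i-1/q+\mu)/Q$. Blocks are concatenated by translating them, together with their chords and segments, so that their grounds join.

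**Procedure Round**

**Step 1.** Form two *words* of $q$ blocks each. The word $W_0$ is $B_{i-1}$ followed by $q-1$ copies of $B_i$. The word $W_1$ is the bare block of type $i$ and length $M$, followed by $q-1$ copies of $B_{i+1}$. When started at the origin, their grounds end at $\Phi(1,0)$ and $\Phi(1,1)$, respectively.

**Step 2.** Let $g$ be the ground of $B_{i-1}$. For each open request of the form $(t,\lambda_i)$ in $B_{i-1}$, define its *guide* as the line through $(t,\,g(t)+\lambda_i(0))$ and $\Phi(1,0)$. The guide is the image under $\Phi$ of a line $\zeta=\mu(\xi-1)$. Let $\mathcal P'$ consist of the functions

$$\mu(\xi-1)+\eta\mu^2$$

obtained from these requests.

**Step 3.** Apply the induction hypothesis to the $Q'$-pattern $\mathcal P'$ with slope $1/q$. Call the resulting $(k-1)$-layout the *inner* layout, and let $g'$ be its ground.

**Step 4.** Replace each flat cell of $g'$ by $W_0$ and each steep cell by $W_1$. Keep all segments of the constituent blocks, and call them *old*.

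**Step 5.** Let $e'$ be an inner segment with tolerance $\tau'$ that starts in the cell $[v,v+1]$. Its member of $\mathcal P'$ comes from some request $(t,\lambda_i)$ of $B_{i-1}$. Remove the part of $\Phi(e')$ to the left of $qMv+t$. Let the remaining *new* segment serve $(qMv+t,\lambda_i)$, with tolerance $\tau'/Q$. Do this for every inner segment.

**Step 6.** Relabel as lost the open requests for $\lambda_i$ that are still unserved. All other unserved requests keep their labels. Output the result as $B_i^*$.

We first justify Step 3.

**Lemma 3** *The numbers $\mu$ in Step 2 are distinct and lie in $(0,1/q)$. The guide of $(t,\lambda_i)$ is at least $g+\delta$ on $[t+1,M]$, and is on or above the common chord of the copies of $B_i$ on $[M,qM]$. The set $\mathcal P'$ is a $Q'$-pattern, and its slopes satisfy*

$$\eta\mu^2\ge4\delta',\qquad \eta(\mu-\nu)^2\ge4\delta'\quad(\mu\ne\nu).\tag{4}$$

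**Proof.** The chords of the blocks in $W_0$ form a convex chain. Hence the ground of $W_0$ lies on or below the image of the line $\zeta=0$. The point $(t,\,g(t)+\lambda_i(0))$ is strictly below that ground, so $\mu>0$.

The common chord of the copies of $B_i$ is the image of $\zeta=(\xi-1)/q$. It has slope $i/Q$ and passes through $(M,g(M))$. The line of the request has the same slope and is strictly higher by (2). This gives $\mu<1/q$, and with it the assertion about $[M,qM]$.

Since $\mu>0$, the guide is steeper than the tilted line in (2), and the two agree at $t$. This gives the assertion about $[t+1,M]$. In particular, the guide is above the ground at every later integer $t'\le M$, whereas a guide starting at $t'$ is below the ground there. So the guides are different lines through one point, and their slopes are distinct.

The slope of the guide, multiplied by $Q$, is an integer divided by $qM-t$. Thus the denominator of $\mu$ is at most $q^2M$. By (3), the numbers $1/q$, $\mu$, $\eta\mu^2$ and $\eta(\mu-\nu)^2$ are positive multiples of $1/Q'=4\delta'$. Finally, $-\mu+\eta\mu^2<0<\eta\mu^2$. □

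The members of $\mathcal P'$ are tangent to a concave parabola. This gives each inner segment one more mark.

**Lemma 4** *Let an inner segment $e'$ start in the cell $[v,v+1]$ and correspond to the slope $\mu$. Then (L3) holds for $e'$ in the inner layout also at $\xi^*=v+1-2\eta\mu$.*

**Proof.** At $\xi^*$, the line of the request of slope $\nu$ in this cell has the value

$$g'(v)-\eta\mu^2+\eta(\nu-\mu)^2 .$$

By (L1) and $\tau'\le\delta'$, the raised value of $e'$ at $\xi^*$ is at most $g'(v)-\eta\mu^2+2\delta'$. By (4), this is less than the value of any other segment that starts in the same cell. It is also less than $g'(v)$.

Segments that start in earlier cells are at least $g'(v)$ at $\xi^*$, if defined there. Segments that start in later cells are not defined there. It remains to note that $g'(v)=g'(v+1)=g'(\xi^*)\le\xi^*/q$. □

We take as the marks of a new segment the $k-1$ marks of $e'$ and the point $\xi^*$, each multiplied by $qM$.

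**Lemma 5** *$B_i^*$ is a block of type $i$.*

**Proof.** Let $g^*$ be the concatenated ground. Let $\Gamma$ be the chain of chords of the constituent blocks, and let $G$ be the function whose graph is the image of the graph of $g'$. The chain $\Gamma$ is convex over each word, so

$$g^*(x)\le\Gamma(x)\le G(x)\le ix/Q .\tag{5}$$

The first three functions agree at multiples of $qM$, and all four agree at both ends. Hence $g^*$ is a ground of slope $i/Q$.

*New segments.* Let $e$ arise from $e'$ as in Step 5. By (L1) and (4), on $[v,v+1]$ we have

$$0\le e'(\xi)-g'(v)-\mu(\xi-v-1)\le2\eta .$$

Within its own word, $e$ therefore lies on or above its translated guide, and exceeds it by at most $2\eta qM/Q<\delta$. On the first cell of $e$, the guide is below the line of the request by at most $1/(qQ)<\delta$. So $e$ is within $\delta$ of that line.

After its own word, $e\ge G$. Together with Lemma 3, this shows that $e\ge g^*$ after its first cell, and that

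$$e\ge\Gamma\quad\text{to the right of the block in which }e\text{ starts.}\tag{6}$$

If $e'$ ends at $b'$, then $e$ ends at the integer $b=qMb'<qMM'$. Also

$$b-1/\tau=qMb'-Q/\tau'\ge qM(b'-1/\tau').$$

The last number is at least $qM(v+1)$ and at least every mark of $e$. This completes (L1).

The marks of $e$ lie in $k$ different words. Each is at a positive distance less than $2\eta qM=\delta/2$ from the right end of its word. This gives (L2).

For (L3), note that $e^+$ is at most the image of the raised inner segment. Hence the comparisons with the chord and with the other new segments carry over from the inner layout. The comparison with $g^*(\lceil x\rceil)$ also carries over, because the second coordinate of $\Phi$ increases in both arguments and $g^*=G$ at the ends of words. Finally, a mark of $e$ is interior to the last cell of a constituent block, where no old segment is defined.

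*Old segments.* Conditions (L1) and (L2) are unaffected. Let $x$ be a mark of an old segment $e_0$. Then $e_0^+(x)<\Gamma(x)$ and $e_0^+(x)<g^*(\lceil x\rceil)$. By (5), $e_0^+(x)$ is below the new chord. Old segments of other blocks are not defined at $x$.

Let $e$ be a new segment defined at $x$. If $e$ starts in an earlier block, then $e(x)>e_0^+(x)$ by (6). If $e$ starts in the same block, its guide is at least $g^*(\lceil x\rceil)+\delta$ at $\lceil x\rceil$, by Lemma 3. The guide has slope less than 1 and $\lceil x\rceil-x<\delta$. Hence $e(x)>g^*(\lceil x\rceil)>e_0^+(x)$.

*Open requests.* Every remaining open request belongs to some $\lambda_j$ with $j>i$, and satisfies (2) up to the end of its own block. If $j\ge i+2$, its tilted slope is at least every slope of $\Gamma$, so (2) continues to hold.

If $j=i+1$, the request lies in a copy of $W_0$, because $W_1$ has no such open requests. Its tilted slope is $(i+1-1/q)/Q$. This is at least the slope of $\Gamma$ on the rest of that word, and at least every slope of $G$ afterwards. Again (2) continues to hold. □

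### 3.3. Counting the Lost Requests

Start with length $M=q$ and with bare blocks of the types $0<i<Q$. In each round, apply Procedure Round to all these types simultaneously. For types 0 and $Q$, always use the simple blocks of the current length. Perform $(qQ)^2$ rounds.

By (3), the final length depends only on $k$ and $Q$, and we define $N_k(Q)$ to be this length. The inequality $N_k(Q)\le A_{2k+4}(Q)$ is checked in the Appendix.

If $\mathcal P$ is empty, there is nothing to count. Otherwise, let $D_i$ be the number of lost requests of $B_i$ divided by $|\mathcal P|$ times its length. Define $D_i^*$ in the same way for $B_i^*$. We always have $D_i\le1$ and $D_0=D_Q=0$.

A fraction $1/q$ of the inner cells is steep. With $\beta=(q-1)/q^2$, the constituents of $B_i^*$ therefore take up the following fractions of its length:

| $B_{i-1}$ | $B_i$ | $B_{i+1}$ | first block of $W_1$ |
|---|---|---|---|
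| $\beta$ | $1-2\beta-1/q^2$ | $\beta$ | $1/q^2$ |

Step 6 loses at most $\delta'|\mathcal P'|M'\le\delta'MM'$ further requests, and $\delta'\le1/q^2$. Hence

$$D_i^*\le\beta(D_{i-1}+D_{i+1})+(1-2\beta)D_i+2/q^2 .\tag{7}$$

Suppose that $D_i\le\gamma\, i(Q-i)$ for all $i$, where $\gamma\ge4/q$. The second difference of $i(Q-i)$ is $-2$, and $\beta\ge1/(2q)$. So for $0<i<Q$, inequality (7) gives

$$D_i^*\le\gamma\, i(Q-i)-2\beta\gamma+\frac2{q^2}\le\gamma\, i(Q-i)-\frac2{q^2}\le\Big(\gamma-\frac1{(qQ)^2}\Big)\,i(Q-i).$$

Initially we may take $\gamma=1$. After $(qQ)^2$ rounds we may therefore take $\gamma=4/q$, which gives $D_i\le Q^2/q=\delta$.

The final block of type $i=sQ$ has no open requests, since no slope in $\mathcal P$ exceeds $s$. It is the layout required by Theorem 2. □

## 4. Efficiency Frontier: Lower Bound

In this section $k\ge3$, the integer $N$ is a positive multiple of $N_k(8)$, and $\theta=(\sqrt5-1)/2$.

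### 4.1. Rounding the Segments

We use a classical property of $\theta$: *if $r$ runs through $R$ consecutive integers, then the numbers $r\theta$ meet every closed arc of length $6/R$ modulo 1.*

To see this, choose a Fibonacci number $\varphi$ with $R/2<\varphi\le R$. There is a reduced fraction with denominator $\varphi$ within $1/\varphi^2$ of $\theta$. Hence, modulo 1, every multiple of $1/\varphi$ is within $1/\varphi$ of one of $0,\theta,\dots,(\varphi-1)\theta$. These points meet every arc of length $3/\varphi$, and so does any translate of them.

**Lemma 6** *There is a set $E$ of at most $N$ segments, split into two classes $E_1$ and $E_2$, with the following properties.*

**(a)** *Each $e\in E$ has a domain $[a_e,b_e]\subset[0,1)$ and an integer slope $r_e\in[0,25N]$. The numbers $z_e=r_e+b_e-a_e$ are distinct, and each $u_e=a_e+\theta z_e$ is an integer.*

**(b)** *There is a finite set $\Omega\subset(0,1)$, containing no endpoint of a domain, such that each point of $\Omega$ has a unique lowest segment. Along $\Omega$, the class of that segment changes at least $(k-2)N/4$ times.*

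**Proof.** Apply Theorem 2 with $Q=8$, $s=1/4$ and the single function $\lambda(x)=x/4-1/8$. Place copies of the layout side by side to fill $[0,N]$. The number of segments is at most $N$ and at least $(3/4-1/32)N>N/2$. By (L1), their slopes lie in $[3/16,5/16]$.

Consider a segment with domain $[a,b]$, slope $\sigma$ and tolerance $\tau$. By (L1), $N\tau\ge1$. So at least $24N\tau$ consecutive integers $r$ satisfy $\sigma\le r/(25N)\le\sigma+\tau$, and they all lie in $[0,25N]$. As $\tilde b$ ranges over $[b-1/(2\tau),\,b]$, the number $(a+\theta(\tilde b-a))/N$ ranges over an interval of length greater than $1/(4N\tau)$. By the property above, we can choose $r$ and $\tilde b$ such that

$$\frac{a+\theta(\tilde b-a)}N+\theta r\in\mathbb Z .\tag{8}$$

Rotate the segment about its left endpoint to the slope $r/(25N)$, and cut it at $\tilde b$. Do this for every segment. A modified segment lies between $e$ and $e^+$, and its marks are interior to its domain. By (L3), it is the unique lowest segment at each mark, and hence near each mark. Move the marks slightly, keeping their order and their cells, so that they avoid all endpoints.

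There are at least $kN/2$ marks in $N$ cells, and two marks in one cell belong to different segments. Thus at least $(k-2)N/2$ pairs of consecutive marks belong to different segments. Assign each segment to one of two classes independently and uniformly at random, as is done for envelopes in [6]. Each such pair is separated with probability $1/2$, so some assignment separates at least $(k-2)N/4$ pairs.

Finally, divide all abscissae by $N$ and multiply all ordinates by 25. The slopes become the integers $r$, condition (8) becomes $u_e\in\mathbb Z$, and the marks form $\Omega$.

The number $z_e$ determines $r_e$ and $b_e-a_e$, and then it determines $a_e$ through $u_e\in\mathbb Z$. Two segments with equal $z_e$ would thus be parallel and have the same domain. They could not both be the unique lowest segment somewhere. □

### 4.2. From Segments to Jobs

We now reproduce the whole family $E$ a total of $N$ times, using only $O(N)$ jobs.

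**Lemma 7** *There are two sets of jobs, with at most $241N+4$ jobs in total, that have the following properties. The processing times are fixed and positive. The due dates are linear functions of a parameter $w$ and are positive on $[0,N]$. All data are rational. If $U_1(w)$ and $U_2(w)$ denote the maximum tardiness of the two sets, then $U_1-U_2$ takes nonzero values of alternating signs at more than $(k-2)N^2/4$ points of $(0,N)$.*

**Proof.** Write $e(\omega)$ also for the linear extension of a segment $e$. Choose $Y$, and then $H$, such that

$$0<Y-e(\omega)<H-30N\qquad\text{for all }e\in E,\ \omega\in[0,1].$$

Let $\varepsilon>0$ be small. For $i=1,2$, the $i$-th set consists of the following jobs, where $u$ and $v$ run through the integers of $[-30N,30N]$.

| Job | Due date | Processing time |
|---|---|---|
| falling job $u$ | $100N+(u-w)/\theta$ | $\varepsilon(H+u)$ |
| rising job $v$ | $100N+(w-v)/(1-\theta)$ | $\varepsilon(H+v+1)$ |
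| segment job $e\in E_i$ | $100N+z_e+\varepsilon r_ew$ | defined below |

All due dates are positive on $[0,N]$. Put $v_e=u_e-r_e=b_e-(1-\theta)z_e$. For $l=0,\dots,N-1$, the integers $l+u_e$ and $l+v_e$ lie in $[-30N,30N]$. Define

$$S_e(l)=\sum_{u\le l+u_e}(H+u)+\sum_{v\ge l+v_e}(H+v+1).$$

Increasing $l$ by one adds $H+l+u_e+1$ and removes $H+l+v_e+1$. Therefore

$$S_e(l)=S_e(0)+r_el .\tag{9}$$

Order the segment jobs of the $i$-th set by $z_e$. Choose their processing times so that their total up to and including $e$ equals

$$100N+z_e+\varepsilon\big(Y-e(0)-S_e(0)\big).\tag{10}$$

The $z_e$ are distinct, so these processing times are positive for small $\varepsilon$.

We examine the finitely many points $w=l+\omega$ with $0\le l<N$ and $\omega\in\Omega$. For $\varepsilon=0$, falling job $u$ and rising job $v$ are due before job $e$ exactly when

$$u<l+u_e+(\omega-a_e)\qquad\text{and}\qquad v>l+v_e+(\omega-b_e),$$

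respectively. Equality is impossible, because both terms in parentheses are nonzero and less than 1 in absolute value. So these comparisons remain valid for small $\varepsilon$.

If $a_e<\omega<b_e$, the falling and rising jobs due before $e$ have total length $\varepsilon S_e(l)$. By (9) and (10), the lateness of job $e$ is

$$\varepsilon\big(Y-e(0)+r_el-r_ew\big)=\varepsilon\big(Y-e(\omega)\big)>0 .$$

If $\omega\notin[a_e,b_e]$, exactly one of those jobs is missing. Its length is at least $\varepsilon(H-30N)$, so the lateness of $e$ is negative.

Now take a falling or rising job. As $\varepsilon\to0$, the work due no later than this job tends to $100N+z_e$, where $e$ is the last segment job due before it. If there is no such segment job, the work tends to zero. In both cases the limit is strictly less than the due date. So the lateness is negative for small $\varepsilon$.

Consequently, $U_i(l+\omega)$ is the maximum of $\varepsilon(Y-e(\omega))$ over the segments $e\in E_i$ defined at $\omega$, or zero if there are none. The class of the lowest segment thus has the strictly larger tardiness. By Lemma 6(b), each of the $N$ values of $l$ gives at least $(k-2)N/4$ sign changes.

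These are finitely many strict inequalities, and $T$ is continuous. They are preserved when the data are replaced by sufficiently close rational numbers. □

### 4.3. The Instance

It remains to turn each sign change into many break-points and to use the additional pieces of the cost functions.

**Proof of Theorem 1.** The upper bound is Lemma 2. For the lower bound, put

$$n_0=\lfloor n/250\rfloor,\qquad k=\lfloor(\alpha(n_0)-5)/2\rfloor .$$

For large $n$ we have $k\ge3$ and $k-2=\Omega(\alpha(n))$. Also $N_k(8)\le A_{2k+4}(2k+4)<n_0$. Let $N$ be the largest multiple of $N_k(8)$ not exceeding $n_0$, so that $N>n_0/2$. Put $\kappa'=\min\{\kappa,N\}=\Omega(\kappa)$.

Take the two job sets of Lemma 7, and call the points of alternating sign the *sample points*. Choose rational numbers $\sigma,\rho>0$ such that:

- $\sigma+\kappa'\rho<|U_1-U_2|$ at every sample point;
- $[\sigma,\sigma+\kappa'\rho]$ contains no value that $U_1-U_2$ takes at $0$, at $N$, or at a break-point of $U_1$ or $U_2$.

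Let $P$ be the total processing time of the first set. Let the integer $\Delta$ exceed $P$ and all due dates of the first set on $[0,N]$. The instance consists of the following jobs, all with $\underline p_j=0$. The integer $Z$ is fixed below.

| Jobs | $\overline p_j$ | Auxiliary due date $\hat d_j(w)$ | $c_j$ |
|---|---|---|---|
| one initial job | $Z$ | $0$ | $\kappa'$ |
| first set | as in Lemma 7 | as in Lemma 7 | $\kappa'$ |
| one separating job | $\Delta-P+\sigma$ | $\Delta$ | $\kappa'$ |
| $\kappa'-1$ short jobs | $\rho$ | $\Delta$ | $1,\dots,\kappa'-1$ |
| second set | as in Lemma 7 | as in Lemma 7, plus $\Delta$ | $\kappa'$ |

There are at most $242N+5\le n$ jobs.

Let $S=\lfloor L/n\rfloor$. For $y\in[0,SN]$, let $w(y)$ move back and forth across $[0,N]$ at unit speed, making $S$ passes. Let the integer $V$ exceed the absolute slopes of all $\hat d_j$, and define

$$d_j(y)=\hat d_j(w(y))+Vy .$$

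Each $d_j$ is continuous and strictly increasing, with at most $S$ pieces. Extend its first and last pieces, and let $f_j=d_j^{-1}$. Choose $Z$ larger than all values $d_j(y)$ on $[0,SN]$. Every $y$ in this interval is feasible and has $K(y)>0$, so the graph of $K$ over the interval belongs to the frontier.

Formula (1) has $\kappa'$ nonzero coefficients, each equal to 1. In the corresponding vectors, $i=0,\dots,\kappa'-1$ short jobs have length $\rho$, the other short jobs have length zero, and all remaining jobs are uncompressed.

Write $w=w(y)$. The largest lateness among the initial job and the first set is $Z-Vy+U_1(w)$, which is positive. Among all the other jobs it is $Z-Vy+\sigma+i\rho+U_2(w)$. Hence

$$K(y)=\kappa'(Z-Vy)+\sum_{i=0}^{\kappa'-1}\max\big\{U_1(w),\ U_2(w)+\sigma+i\rho\big\}.\tag{11}$$

Between two consecutive sample points, $U_1-U_2$ takes each of the $\kappa'$ values $\sigma+i\rho$. By the choice of $\sigma$ and $\rho$, both $U_1$ and $U_2$ are linear near any point where this happens. Their slopes there are different, since otherwise the same value would be taken at an end of their common linear piece. So exactly one term of the sum in (11) changes slope at that point, and the point gives a break-point of $K$ in each of the $S$ passes.

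These break-points are distinct, and their number is at least

$$S\,\kappa'\,\frac{(k-2)N^2}{4}=\Omega(\kappa\,nL\,\alpha(n)).\qquad\square$$

For $L=n$ the construction makes a single pass, so all its cost functions are linear.

**Corollary 1** *For the maximum weighted lateness, the worst-case number of break-points of the efficiency frontier is $\Theta(n^3\alpha(n))$ with arbitrary unit compression costs, and $\Theta(n^2\alpha(n))$ with equal ones.*

## 5. Conclusion

For continuous, strictly increasing, piecewise linear cost functions, the efficiency frontier of problem $1|p_j=\overline p_j-h_j|(F,K)$ has $\Theta(n^2L\alpha(n))$ break-points in the worst case. The inverse Ackermann factor belongs to the problem itself, and it is present already for linear cost functions. It becomes visible only for extremely large $n$, so its significance is in fixing the exact order of the output size.

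The lower bound concerns algorithms that list the frontier. It does not apply to implicit representations of the frontier, or to the two single criterion problems of [7].

Theorem 2 shows that a superlinear envelope can be formed by segments whose left endpoints fill a constant fraction of an arithmetic progression and whose slopes and right endpoints tolerate coarse rounding. It may be useful in other parametric problems where a linear amount of data generates quadratically many segments.

## Appendix A: Proof of the Length Bound in Theorem 2

We show that $N_k(Q)\le A_{2k+4}(Q)$ for $Q\ge8$. The value $A_j(x)$ is non-decreasing in both $j$ and $x$. Since $A_3(x)$ is a tower of $x$ twos, we have $A_j(x)\ge2^{2^x}$ for $j\ge3$ and $x\ge5$. This settles the case $N_0(Q)=16Q^2$.

Let $k\ge1$. Write $A=A_{2k+2}$, and let $A^{(r)}$ be its $r$-th iterate. By induction, $N_{k-1}(Q')\le A(Q')$ for all $Q'\ge8$. In every round $M\ge q\ge2048$, so (3) gives

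$$Q'\le16M^3\big((M^3)!\big)^2\le2^{M^4}\le A(M).$$

The length after that round is therefore

$$qMM'\le M^2A(A(M))\le A^{(3)}(M).$$

The initial length is $4Q^3\le A(Q)\le A^{(Q+1)}(1)$, and there are $(qQ)^2=16Q^8$ rounds. Hence

$$N_k(Q)\le A^{(48Q^8+Q+1)}(1)=A_{2k+3}(48Q^8+Q+1).$$

For $Q\ge8$ we have $48Q^8+Q+1\le2^{2^{Q-1}}\le A_{2k+4}(Q-1)$. It follows that

$$N_k(Q)\le A_{2k+3}\big(A_{2k+4}(Q-1)\big)=A_{2k+4}(Q).\qquad\square$$
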